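# Optimal Regret Bounds for Information-Directed Reinforcement Learning with Changing Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

When the transitions of an episodic Markov decision process (MDP) may change arbitrarily between episodes, regret against the best policy in hindsight can be exponential in the horizon. We show that this barrier disappears if the layers of the MDP are independent under the prior. No stationarity, drift budget or mixing condition is needed. With $S$ states, $A$ actions, horizon $H$ and $L$ episodes, the worst-case Bayesian regret over such priors is $\tilde\Theta(\min\{HL,\sqrt{S^2AH^4L}\})$. More generally, the regret against a comparator of entropy $B\ge1$ is $\tilde O(\sqrt{SAH^3LB})$, and this is tight for $B$ up to $SH$. The Shannon information ratio cannot give these bounds, because it can be exponentially large. We replace it by a counterfactual information ratio, which leads to a version of information-directed sampling that is solved by dynamic programming. The same rate is attained by a convex program that uses only posterior means. We also treat misspecified priors and linear MDPs.

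## 1 Introduction

The information-theoretic analysis of bandits bounds regret by the entropy of the *optimal action*, however complicated the environment is (Russo and Van Roy, 2016). It covers both Thompson sampling (TS) and information-directed sampling (IDS) (Russo and Van Roy, 2018). It also survives when losses change arbitrarily and the target is the best action in hindsight (Bubeck et al., 2015; Lattimore and Szepesvári, 2019).

Hao and Lattimore (2022) brought this analysis to reinforcement learning (RL), for priors under which the layers of the MDP are independent. Their agents pay for information about the environment or a surrogate of it, and their best stated tabular bound is $\tilde O(\sqrt{S^2A^2H^4L})$. If the environment keeps changing, that information can grow linearly in $L$. A remark left commented out in their arXiv source considers priors over sequences, with the best policy in hindsight as the target. It conjectures that the information ratio cannot be bounded in that case.

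In this work we confirm the conjecture, and then show that the entropy bound holds nonetheless. Each layer may change its transitions and rewards in every episode, using its own private randomness and the public history. For every such prior we prove a regret bound of
$$\tilde O\Big(\sqrt{SAH^3L\,(1+\mathbb H(\pi^*))}\Big),$$
where $\mathbb H(\pi^*)$ is the entropy of the comparator. Against the best fixed policy this is $\tilde O(\sqrt{S^2AH^4L})$. A lower bound matches it in all four parameters.

The main technical result concerns side information that may be correlated with the states the agent visits. We show that its effect on the predictions of *unobserved* transitions is controlled by an information budget. This allows the $H$ layers to share one budget of size $\mathbb H(\pi^*)$.

**Related work.** Adversarial transitions are computationally hard under full information (Abbasi-Yadkori et al., 2013). Under bandit feedback they force regret $\Omega(\min\{L,\sqrt{2^HL}\})$ (Tian et al., 2021). That construction relabels the states in each episode, and consecutive layers share the secret labels. Known upper bounds pay for the total deviation from a fixed kernel (Jin et al., 2023), or are exponential in the number of adversarial layers (Schlisselberg et al., 2026; Wang et al., 2026).

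For a fixed MDP, Moradipari et al. (2023) revisit the surrogate analysis, and Goo and Hong (2026) prove that posterior sampling attains the minimax leading term $\tilde O(\sqrt{SAH^3L})$. For changing bandits, Min and Russo (2023) give entropy-rate bounds. These require a bounded Shannon information ratio, which fails here.

The planner in Section 4.1 is that of Levy et al. (2023); see also Foster et al. (2021). Their guarantees depend on the error in estimating the true model, which can be linear in $L$ in our setting.

Our proofs borrow several devices. Averaging over random orders goes back to Shapley (1953). Conditioning on a few variables is known as pinning (Montanari, 2008; Raghavendra and Tan, 2012). Correcting a public distribution by occasional multiplicative updates follows Hardt and Rothblum (2010). Lemma B.1 is a nonlinear relative of the sampling lemma of Rudelson (1999).

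## 2 Preliminary

**Changing finite-horizon MDPs.** Let $\mathcal S$ and $\mathcal A$ be finite, with $A\ge2$, and put $\mathcal X=\mathcal S\times\mathcal A$. An *outcome* $y=(r,s')\in\{0,1\}\times\mathcal S$ consists of a reward and a next state. Known rewards in $[0,1]$ are covered by simulating coin flips.

Layer $h$ has a hidden *seed* $\theta_h$ in a standard Borel space. In episode $\ell$ its outcome kernel $P_{\ell,h}(\cdot|x)$ is an arbitrary known measurable function of $\theta_h$ and the history $\mathcal D_\ell$. For example, $\theta_h$ may be the whole sequence $(P_{\ell,h})_{\ell\le L}$. The agent knows the prior $\rho=\rho_1\otimes\cdots\otimes\rho_H$ of $\theta=(\theta_h)_{h\le H}$.

**Interaction protocol.** Let $\Pi$ be the set of deterministic Markov policies. In episode $\ell$ the agent draws $\pi^\ell$ from a distribution $p_\ell$ on $\Pi$ determined by $\mathcal D_\ell$. It runs $\pi^\ell$ from a fixed state $s_1$, visiting pairs $x_{\ell,h}$ and observing $y_{\ell,h}\sim P_{\ell,h}(\cdot|x_{\ell,h})$. Then $\mathcal D_{\ell+1}=(\mathcal D_\ell,\pi^\ell,y_{\ell,1},\dots,y_{\ell,H})$. We write $\mathcal D_{\ell,h}$ for the history just before $y_{\ell,h}$.

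**Value function and mean MDP.** Let $V_\ell^\pi$ be the value of $\pi$ under the realized kernels $(P_{\ell,h})_h$. The likelihood of any history factorizes over layers, so the posterior is always a product. Its $h$th factor given $\mathcal D_\ell$ is denoted $\rho_{\ell,h}$, and it changes only when layer $h$ produces an outcome.

The *mean MDP* has kernels $\bar P_{\ell,h}=\int P_{\ell,h}\,d\rho_{\ell,h}$. Given $\mathcal D_\ell$, the next episode is distributed as an episode of the mean MDP. Its values and occupancy measures are $\bar V^\pi_\ell$ and $\bar d^\pi_{\ell,h}$, extended linearly to distributions on $\Pi$. We put $q_{\ell,h}=\bar d^{p_\ell}_{\ell,h}$.

**Bayesian regret.** A *learning target* $\chi$ is a finite-valued function of $(\theta,\mathcal D_{L+1})$. It prescribes comparators $\pi^*_\ell\in\Pi$, each a function of $(\chi,\mathcal D_\ell)$. The regret is
$$\mathfrak{BR}_L=\mathbb E\sum_{\ell=1}^L\big(V_\ell^{\pi^*_\ell}-V_\ell^{\pi^\ell}\big).$$
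The main example is the best policy in hindsight, $\pi_\ell^*=\chi\in\arg\max_\pi\sum_k V_k^\pi$. Its entropy is at most $SH\log A$.

**Notations.** We write $\mathbb E_\ell=\mathbb E[\cdot|\mathcal D_\ell]$, $\theta_U=(\theta_h)_{h\in U}$, $n=4SAHL$ and $\Lambda=\log n$. The norm $\|\cdot\|$ is the $\ell_1$ norm, $c$ and $C$ are universal constants, and $0/0=0$. The squared Hellinger distance $D_{\rm H}^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$ satisfies $\frac14\|p-p'\|^2\le D_{\rm H}^2\le D_{\rm KL}$. The Donsker–Varadhan inequality is $\mathbb E_{\mathbb P}f\le D_{\rm KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$.

## 3 Learning the best policy in hindsight

In this section $\chi$ is a function of $\theta$, so that its posterior does not depend on the agent's future behavior. Section 4.1 removes this restriction.

### 3.1 The Shannon information ratio

Let $\Delta_\ell(p)=\mathbb E_\ell[V_\ell^{\pi^*_\ell}]-\bar V_\ell^p$ be the regret of $p$ in one episode.

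**Proposition 3.1.** *For $S=A=2$ and every $H\ge3$ there is a product prior, with fixed transitions and changing rewards, for which the following holds. In the first episode, every $p$ has regret $1/2$ against the best policy in hindsight and gains $2^{2-H}\log2$ nats of information about it.*

The proof is deferred to Appendix A.1. In the example, one transition says a great deal about $\chi$ to an observer who knows the other seeds, and almost nothing to the agent. We therefore give credit for such information.

### 3.2 Counterfactual IDS

For $U\subseteq[H]$ and $h\notin U$, let
$$\delta^U_{\ell,h}(x)=\tfrac12\Big\|\mathbb E\big[P_{\ell,h}(\cdot|x)\,\big|\,\mathcal D_\ell,\chi,\theta_U\big]-\bar P_{\ell,h}(\cdot|x)\Big\|.$$
Knowing $\theta_U$ alone does not change the prediction for layer $h$. So $\delta^U_{\ell,h}$ measures what $\chi$ adds to $\theta_U$.

Let $\sigma$ be a uniformly random ordering of the layers, and let $U_h$ be the set of layers that precede $h$ in it. Define the *counterfactual information gain* by
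$$\iota_{\ell,h}(x)=\mathbb E_\sigma\mathbb E_\ell\big[\delta^{U_h}_{\ell,h}(x)^2\big],\qquad \mathbb J_\ell(p)=\sum_{h,x}\bar d^p_{\ell,h}(x)\,\iota_{\ell,h}(x).$$
`Counterfactual-IDS` chooses $p_\ell$ to minimize $\Gamma_\ell(p)=\Delta_\ell(p)_+^2/\mathbb J_\ell(p)$. TS chooses $p_\ell^{\rm TS}=\mathbb P(\pi_\ell^*\in\cdot\,|\mathcal D_\ell)$.

**Lemma 3.2.** *The information ratio satisfies $\Gamma_\ell(p_\ell^{\rm TS})\le SAH^3$.*

The proof, in Appendix A.2, replaces mean layers by true layers in the order $\sigma$.

**Lemma 3.3.** *For every algorithm,*
$$\mathbb E\sum_{\ell=1}^L\mathbb J_\ell(p_\ell)\le M:=C\Lambda^9\big(1+\mathbb H(\chi)\big).$$

We outline the argument here and give the full proof in Appendix B.

*Proof sketch.*

- *Step one.* Given $\theta_U$, the layers outside $U$ together reveal at most $\mathbb H(\chi)$ about $\chi$. Averaging over $\sigma$ gives the layers budgets whose sum is at most $(2+\log H)\mathbb H(\chi)$.
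- *Step two.* These budgets control $\delta^U$ only at visited pairs. Given $\theta_U$, the visits no longer have law $q_{\ell,h}$, and they may avoid the pairs where $\delta^U$ is large.
- *Step three.* For a layer with budget $\beta$, we cover the pairs with $\delta^U\gtrsim\varepsilon$ by a rarely visited set that can be described with $\tilde O(\beta/\varepsilon^2)$ bits. A union bound over descriptions shows that this set has small mass under $q$. Describing the *direction* of a prediction error would cost an extra factor of $S$. We avoid this with a hierarchy of pinned variables, whose identities are described but whose values are not. ∎

The two lemmas and the Cauchy–Schwarz inequality give the following.

**Theorem 3.4 (Regret bound for tabular MDPs).** *For every product prior, `counterfactual-IDS` and TS satisfy*
$$\mathfrak{BR}_L\le\sqrt{SAH^3LM}=\tilde O\Big(\sqrt{SAH^3L\,(1+\mathbb H(\chi))}\Big).$$

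### 3.3 Regularized IDS

Since $\mathbb J_\ell$ is linear in the occupancy measure, maximizing $\bar V_\ell^p+\lambda\mathbb J_\ell(p)$ amounts to solving the mean MDP with the bonus $\lambda\iota_{\ell,h}$. As in Hao and Lattimore (2022), dynamic programming suffices once the bonus is available.

**Theorem 3.5.** *With $\lambda=\frac12\sqrt{SAH^3L/M}$, this algorithm satisfies $\mathfrak{BR}_L\le\sqrt{SAH^3LM}$.*

The proof is deferred to Appendix A.3.

## 4 The optimal regret

### 4.1 Planning with posterior means

The agent need not compute the posterior of $\chi$. Let `barrier-planning` choose
$$p_\ell\in\arg\max_p\ \bar V_\ell^p+\gamma\sum_{h,x}\log\bar d^p_{\ell,h}(x),$$
where the sum is over the pairs that are reachable in the mean MDP. This is a convex program in the $SAH$ occupancy variables, and its only input is the mean MDP.

We also allow the prior to be wrong. The seeds may have any joint law $\mu$, while the agent continues to use the product prior $\rho$. Put $\kappa=D_{\rm KL}(\mu\|\rho)$, and compute regret and entropy under $\mu$.

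**Theorem 4.1.** *Run `barrier-planning` with $\gamma=\sqrt{HM'/(4SAL)}$. For every law $\mu$ and every target $\chi$ with $C\Lambda^9(1+\mathbb H(\chi)+H\kappa)\le M'$,*
$$\mathfrak{BR}_L\le2\sqrt{SAH^3LM'}.$$

The proof is deferred to Appendix A.3. With $\mu=\rho$ and the best policy in hindsight, the bound is $\tilde O(\sqrt{S^2AH^4L})$, even if the layers react to the history.

**Remark 4.2.** Suppose the per-episode optimal policy changes at most $N$ times, and let $\chi$ be the sequence of optimal policies. Then the dynamic regret is $\tilde O(\sqrt{(N+1)S^2AH^4L})$, however often the MDP itself changes.

**Remark 4.3.** Suppose the seeds are independent and each follows an unknown one of $m$ given laws. Taking $\rho_h$ to be their uniform mixture gives $\kappa\le H\log m$ for all $m^H$ possibilities.

### 4.2 A matching lower bound

**Theorem 4.4.** *Let $S,H\ge C\log(SH)$, $A\ge2$, $L\ge1$ and $\log(SAH)\le B\le SH$. There are a product prior over sequences of MDPs and a policy $\pi^*$, determined by the seeds and with $\mathbb H(\pi^*)\le B$, against which every algorithm has*
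$$\mathfrak{BR}_L\ge c\min\Big\{HL,\ \sqrt{SAH^3LB/\log^3(SAH)}\Big\}.$$

The proof is deferred to Appendix C. Taking $B=SH$ determines the optimal rate.

**Corollary 4.5.** *For $S,H\ge C\log(SH)$, the optimal Bayesian regret against the best policy in hindsight, in the worst case over product priors, is $\tilde\Theta(\min\{HL,\sqrt{S^2AH^4L}\})$.*

### 4.3 Linear MDPs

Conditioning on the layers in a fixed order gives a much shorter argument. It loses a factor of $\sqrt H$ in the tabular case, but it has no dependence on the number of states.

**Theorem 4.6.** *Suppose $P_{\ell,h}(y|x)=\langle\phi(x),\psi_{\ell,h}(y)\rangle$ for a fixed map $\phi:\mathcal X\to\mathbb R^d$. If $\mu=\rho$ and $\chi$ is a function of $\theta$, then TS satisfies $\mathfrak{BR}_L\le5H^2\sqrt{dL\,\mathbb H(\chi)}$.*

The proof is deferred to Appendix D.

## 5 Conclusion

With independent layers, the regret of RL is controlled by the entropy of the comparator, even when the dynamics change arbitrarily. Relative to a fixed MDP, the worst-case price of changing dynamics is a factor of $\tilde\Theta(\sqrt{SH})$. Product priors do not form a convex set, so minimax duality gives no bound for individual sequences. This is consistent with Tian et al. (2021). The optimal logarithmic factors and the sharp rate for linear MDPs remain open.

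## A Proofs of the regret bounds

In the appendices, $\mathbb P$ and $\mathbb E$ refer to the true seed law $\mu$, and $\mathbb P^\rho$ to the seed law $\rho$. The posteriors $\rho_{\ell,h}$ and the mean MDP are always computed from $\rho$. Lemmas A.1, B.1 and B.2 hold for every $\mu$ with $\kappa<\infty$ and every target $\chi$.

### A.1 Proof of Proposition 3.1

Let $\mathcal S=\mathcal A=\{0,1\}$ and $L=3$. The first layer sets $s_2=a_1$. For $1<h<H$, the seed consists of three fair bits $b_h(0),b_h(1),c_h$, and $s_{h+1}=s_h\oplus b_h(a_h)$. In episode 1 the only reward is $s_H$, paid in the last layer. In episodes 2 and 3 the only rewards are $\mathbf 1\{a_h=c_h\}$ for $1<h<H$.

Put $c_1=1\oplus\bigoplus_{1<h<H}b_h(c_h)$. The policy that plays $c_h$ in both states of each layer $h<H$, and $0$ in the last layer, collects every reward. Take it as $\chi$.

In episode 1, $s_H$ is a fair bit under any policy of the agent, so the regret is $1/2$. The episode is independent of $(c_2,\dots,c_{H-1})$. Given these bits and the episode, $c_1$ is determined if $a_h=c_h$ for all $1<h<H$, and is a fair bit otherwise. The first case has probability $2^{2-H}$. ∎

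### A.2 Proof of Lemma 3.2

**Lemma A.1.** *For every $\gamma>0$ and every $p$ determined by $\mathcal D_\ell$,*
$$\mathbb E_\ell\big[V_\ell^{\pi^*_\ell}\big]\le\mathbb E_\ell\Big[\bar V_\ell^{\pi^*_\ell}+\gamma\sum_{h,x}\frac{\bar d^{\pi^*_\ell}_{\ell,h}(x)}{\bar d^p_{\ell,h}(x)}\Big]+\frac{H^2}{4\gamma}\mathbb J_\ell(p).$$

*Proof.* Drop the index $\ell$, and write $(Pv)(x)=\sum_{r,s'}P(r,s'|x)(r+v(s'))$. For $U\subseteq[H]$ define $v^U_{H+1}=0$, $v_h^U(s)=Q_h^U(s,\pi^*_h(s))$ and
$$Q_h^U=\begin{cases}P_hv^U_{h+1},&h\in U,\\ \min\{H-h+1,\ \bar P_hv^U_{h+1}+\gamma/\bar d^p_h\},&h\notin U,\end{cases}$$
with $\gamma/0=\infty$. All values in layer $h$ lie in $[0,H-h+1]$. Moreover $v_1^{[H]}(s_1)=V^{\pi^*}$, and $v_1^\emptyset(s_1)$ is at most the bracket on the right of the lemma.

Fix $h\notin U$ and condition on $\mathcal F=(\mathcal D_\ell,\chi,\theta_U)$. Then $v_{h+1}^{U\cup\{h\}}=v_{h+1}^U$ is fixed. The layers before $h$ give a fixed map $\Psi$ from the table in layer $h$ to the initial value, and this map is the same for $U$ and $U\cup\{h\}$. It is built from averages, added constants and minima with constants. So $\Psi$ is concave and nondecreasing, and $\Psi(Q+a)\le\Psi(Q)+a$ for constants $a\ge0$.

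For every $x$,
$$\mathbb E\big[Q_h^{U\cup\{h\}}(x)\,\big|\,\mathcal F\big]-Q_h^U(x)\le\Big(H\delta_h^U(x)-\frac{\gamma}{\bar d_h^p(x)}\Big)_+\le\frac{H^2}{4\gamma}\sum_{x'}\bar d_h^p(x')\,\delta_h^U(x')^2.$$
By Jensen's inequality, the right-hand side also bounds $\mathbb E[v_1^{U\cup\{h\}}(s_1)|\mathcal F]-v_1^U(s_1)$. Take $\mathbb E_\ell$, add the layers in the order $\sigma$, and average over $\sigma$. ∎

For $p=p^{\rm TS}_\ell$ we have $\mathbb E_\ell\bar V_\ell^{\pi^*_\ell}=\bar V_\ell^p$ and $\mathbb E_\ell\bar d_{\ell,h}^{\pi^*_\ell}=\bar d^p_{\ell,h}$. Hence
$$\Delta_\ell(p_\ell^{\rm TS})\le\gamma SAH+\frac{H^2}{4\gamma}\mathbb J_\ell(p_\ell^{\rm TS}).\tag{1}$$
Optimizing over $\gamma$ proves Lemma 3.2. ∎

### A.3 Proofs of Theorems 3.5 and 4.1

The regularized algorithm minimizes $\Delta_\ell(p)-\lambda\mathbb J_\ell(p)$. By (1) with $\gamma=H^2/(4\lambda)$, the minimum is at most $SAH^3/(4\lambda)$. Lemma 3.3 gives $\mathfrak{BR}_L\le SAH^3L/(4\lambda)+\lambda M$, which is Theorem 3.5.

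For `barrier-planning`, first-order optimality in the direction of any $\pi\in\Pi$ gives
$$\bar V_\ell^\pi+\gamma\sum_{h,x}\frac{\bar d^\pi_{\ell,h}(x)}{q_{\ell,h}(x)}\le\bar V_\ell^{p_\ell}+\gamma SAH.$$
The quantities $\bar V_\ell^{p_\ell}$ and $\mathbb E_\ell V_\ell^{\pi^\ell}$ are the conditional mean returns of episode $\ell$ under $\mathbb P^\rho$ and $\mathbb P$. By Pinsker's inequality and the chain rule, their differences sum to at most $H\sqrt{L\kappa/2}$ in expectation. Lemmas A.1 and B.2 now give
$$\mathfrak{BR}_L\le\gamma SAHL+\frac{H^2M'}{4\gamma}+H\sqrt{L\kappa/2}\le2\sqrt{SAH^3LM'}.\qquad∎$$

## B Proofs for the cumulative information gain

For $h\notin U$, put $W=(\chi,\theta_U)$ and define the *budget* $\beta_h(U)=I_h(U)+R_h(U)$, where
$$I_h(U)=\sum_\ell\mathbb E\,D_{\rm KL}\big(\mathbb P(y_{\ell,h}\in\cdot\,|W,\mathcal D_{\ell,h})\,\big\|\,\bar P_{\ell,h}(\cdot|x_{\ell,h})\big),$$
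$$R_h(U)=\mathbb E\,D_{\rm KL}\big(\mathbb P(\theta_h\in\cdot\,|W,\mathcal D_{L+1})\,\big\|\,\rho_{L+1,h}\big).$$

**Lemma B.1.** *For every algorithm,*
$$\mathbb E\sum_{\ell,x}q_{\ell,h}(x)\,\delta^U_{\ell,h}(x)^2\le C\Lambda^4\big(\Lambda^4\beta_h(U)+\kappa+1/n\big).$$

**Lemma B.2.** *For every algorithm, $\mathbb E\sum_\ell\mathbb J_\ell(p_\ell)\le C\Lambda^9(1+\mathbb H(\chi)+H\kappa)$.*

Lemma 3.3 is the case $\kappa=0$ of Lemma B.2.

### B.1 Proof of Lemma B.2

Let $D=\mathbb E\,D_{\rm KL}(\mathbb P((\theta,\mathcal D_{L+1})\in\cdot\,|\chi)\,\|\,\mathbb P^\rho)$, so that $D\le\mathbb H(\chi)+\kappa$. We expand $D$ by the chain rule in two ways, using that every posterior under $\mathbb P^\rho$ is a product.

- Revealing $\theta_U$ and then the history gives $\sum_{h\notin U}I_h(U)\le D$ for every $U$.
- Revealing the history and then the seeds in the order $\sigma$ gives $\sum_hR_h(U_h)\le D$.

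Given the first $k$ layers of $\sigma$, the next one is uniform among the other $H-k$. Therefore
$$\mathbb E_\sigma\sum_h\beta_h(U_h)\le D+\sum_{k=0}^{H-1}\frac D{H-k}\le(2+\log H)D.$$
Summing Lemma B.1 over $h$ and averaging over $\sigma$ completes the proof. ∎

### B.2 Proof of Lemma B.1

Drop $h$ and $U$ from the notation, and call $i=(\ell,x)$ an *entry*. Fix a power of two $\varepsilon\in[1/n,1]$ and set
$$T=\log_2(4/\varepsilon^2),\qquad b_t=2^{T-t}\varepsilon,\qquad\tau_t=\frac{\varepsilon}{64Tb_t},\qquad\varphi_t(v)=\min\Big\{\frac{\|v\|^2}{b_t},\|v\|\Big\}.$$
Then $2\le T\le C\Lambda$, $b_0=4/\varepsilon$ and $b_T=\varepsilon$. Each $\varphi_t$ is 2-Lipschitz. We will show that
$$\mathbb E\sum_{\ell,x}q_\ell(x)\mathbf 1\{\delta_\ell(x)>6T^2\varepsilon\}\le C\Big(\frac{\Lambda^3\beta}{\varepsilon^2}+\kappa+\frac1n\Big).\tag{2}$$

**A reference law.** Let $\omega=(\theta_h,(\xi_{i,t}))$, where the $\xi_{i,t}$ are independent uniform variables, independent of everything else. Let $\nu_\ell=\mathbb P(\omega\in\cdot\,|W,\mathcal D_\ell)$. Let $\varrho_\ell$ be the product of $\rho_{\ell,h}$ and the law of $\xi$. We write $\nu f$ for an expectation under $\nu$.

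Define a law $\mathbb Q$ of $(W,\omega,\mathcal D_{L+1})$ as follows. Draw $W$ as under $\mathbb P$, and draw $\omega\sim\varrho_1$ independently. Draw each outcome $y_\ell$ of layer $h$ from $P_\ell(\cdot|x_\ell)$. Draw every other symbol of the history from its conditional law under $\mathbb P$ given $W$ and the preceding symbols. Bayes' rule, and the chain rule with $\omega$ revealed last, give
$$\mathbb Q(\omega\in\cdot\,|W,\mathcal D_\ell)=\varrho_\ell,\qquad D_{\rm KL}(\mathbb P\|\mathbb Q)=\beta.\tag{3}$$

**The encoder.** An encoder processes the entries in order of $\ell$, and in a fixed order of $x$ within each episode. When it processes $(\ell,x)$ it knows $(W,\mathcal D_\ell)$, but it never sees $\omega$. It maintains a positive function $w(\omega)$, initially $1$. It also maintains lists $G_1,\dots,G_T$ of finite-valued functions of $\omega$, initially empty. Write $\nu=\nu_\ell$ and $\varrho=\varrho_\ell$, and let $\tilde\varrho$ be the probability measure proportional to $w\,d\varrho$.

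For the entry $i=(\ell,x)$, start from the vector-valued function $u_0(\omega)=P_\ell(\cdot|x)-\bar P_\ell(\cdot|x)$. Run the following rules for $t=0,1,\dots$ until one of them stops.

1. Let $f=\varphi_t(u_t)$. If $|\nu f-\tilde\varrho f|>\varepsilon$, let $\varsigma$ be the sign of $\nu f-\tilde\varrho f$. Multiply $w$ by $e^{\varsigma\varepsilon f}/\tilde\varrho(e^{\varsigma\varepsilon f})$, *mark* the entry with $(t,\varsigma)$, and stop.
2. If $\tilde\varrho f>7T\varepsilon$, call the entry *heavy* and stop. Otherwise, if $t=T$, call it *light* and stop.
3. Put $\hat u_t=u_t\mathbf 1\{\|u_t\|\le b_t\}$ and $\alpha=\varepsilon\lceil\|\hat u_t\|/\varepsilon\rceil$. Using $\xi_{i,t}$, let $g_t$ equal $\alpha\,\mathrm{sgn}(\hat u_t(y))\mathbf e_y$ with probability $|\hat u_t(y)|/\alpha$ for each outcome $y$, and $0$ otherwise. Here $\mathbf e_y$ is a unit vector. If
$$\nu\big[D_{\rm KL}\big(\nu(g_t\in\cdot\,|G_{t+1})\,\|\,\varrho(g_t\in\cdot\,|G_{t+1})\big)\big]>\tau_t,$$
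append $g_t$ to $G_{t+1}$, *mark* the entry with $(t,0)$, and stop.
4. Put $u_{t+1}=\varrho[g_t|G_{t+1}]$, with value $0$ on atoms of probability zero.

Every entry ends up marked, heavy or light. Both $2$ and $b_t$ are multiples of $\varepsilon$, so by induction $\|u_t\|\le2$ and $\|g_t\|\le\min\{2,b_t\}$. Each $g_t$ takes at most $1+8S/\varepsilon\le n^3$ values. Averaged over $\xi_{i,t}$, it has mean $\hat u_t$ and mean squared norm at most $\|\hat u_t\|^2+\varepsilon b_t$.

**Step one: light entries have small $\delta$.** Let $p,p'$ be laws on a finite set of vectors of norm at most $b$. Since $|p-p'|\le2\sqrt p\,|\sqrt p-\sqrt{p'}|+(\sqrt p-\sqrt{p'})^2$,
$$\|\mathbb E_pv-\mathbb E_{p'}v\|\le2D_{\rm H}(p,p')\sqrt{\mathbb E_p\|v\|^2}+bD_{\rm H}^2(p,p').$$

Whenever rule 4 is reached, $\nu\varphi_t(u_t)\le(7T+1)\varepsilon$, and so $\nu\|g_t\|^2\le8Tb_t\varepsilon$. Also $\nu[g_t|G_{t+1}]=\nu[\hat u_t|G_{t+1}]$, because $\xi_{i,t}$ has not been used before. Apply the last display conditionally on $G_{t+1}$ and use the Cauchy–Schwarz inequality:
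$$\nu\big\|u_{t+1}-\nu[\hat u_t|G_{t+1}]\big\|\le2\sqrt{8Tb_t\varepsilon\tau_t}+b_t\tau_t\le\varepsilon.\tag{4}$$

Now take a light entry. Since $\|u_t-\hat u_t\|\le\varphi_t(u_t)$, (4) gives $\|\nu u_{t+1}-\nu u_t\|\le8T\varepsilon$ for each $t<T$. Also $\|\nu u_T\|\le\nu\varphi_T(u_T)+\varepsilon\le8T\varepsilon$. Hence
$$\delta_\ell(x)=\tfrac12\|\nu u_0\|\le4T(T+1)\varepsilon\le6T^2\varepsilon.$$

**Step two: there are few marks.** Rule 1 leaves $\varrho_\ell w$ unchanged. By (3), the final weight therefore satisfies $\mathbb E_{\mathbb Q}w=1$, and Donsker–Varadhan gives $\mathbb E\log w\le\beta$. Since $f\in[0,2]$, Hoeffding's lemma shows that each update increases $\nu_\ell\log w$ by at least $\varepsilon^2/2$. So rule 1 makes at most $2\beta/\varepsilon^2$ marks in expectation.

For rule 3, fix $t$ and apply the chain rule to $D_{\rm KL}(\mathbb P\|\mathbb Q)$ in the following order. Reveal $W$. Then, for each $\ell$, reveal the values of the functions appended to $G_{t+1}$ for entries of episode $\ell$, followed by episode $\ell$ itself. Which functions are appended is determined by $(W,\mathcal D_\ell)$. By (3), each of them contributes more than $\tau_t$. The final lists thus satisfy
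$$\mathbb E|G_{t+1}|\le\beta/\tau_t=128Tb_{t+1}\beta/\varepsilon.\tag{5}$$
Let $Z$ record the marked entries and their marks, and let $|Z|$ be their number. Summing (5) over $t$ gives $\mathbb E|Z|\le C\Lambda\beta/\varepsilon^2$.

**Step three: a criterion that excludes heaviness.** For an entry, let $m_0=u_0$ and $m_t=\nu[u_0|G_t]$, using the lists as they stand when its processing begins. Call the entry *quiet* if $\nu\|m_t\|^2\le b_t\varepsilon$ for all $t\le T$. For $t=0$ this always holds. We claim that a quiet entry is not heavy.

Every member of $G_{t+1}$ is a function of $G_t$ and of the variables $\xi_{\cdot,t}$, where $G_0$ stands for $\theta_h$. Those variables are independent of $(\theta_h,G_t)$. Hence $\nu[m_t|G_{t+1}]=m_{t+1}$.

We also have the pointwise bound
$$\|\hat u_t-m_t\|\le\|u_t-m_t\|+2\|m_t\|^2/b_t.$$
Only the case $\|u_t\|>b_t$ needs checking, and then the left side is $\|m_t\|$. This is at most the first term if $\|m_t\|\le b_t/2$, and at most the second term otherwise.

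For a quiet entry, these facts and (4) give $\nu\|u_{t+1}-m_{t+1}\|\le\nu\|u_t-m_t\|+3\varepsilon$. So $\nu\|u_t-m_t\|\le3T\varepsilon$ at every level reached. Whenever rule 2 is tested,
$$\tilde\varrho f\le\varepsilon+\nu\varphi_t(m_t)+2\nu\|u_t-m_t\|\le(6T+2)\varepsilon\le7T\varepsilon.$$
This proves the claim.

**Step four: few visited entries are heavy.** Fix $t\ge1$, and let $G^\ell$ be the list $G_t$ after all entries of episode $\ell$ have been processed. Conditionally on $(W,\mathcal D_\ell)$, consider three laws of the values $(G^\ell,x_\ell,y_\ell)$:

- $\mathsf P_\ell$ is their law under $\mathbb P$.
- Under $\mathsf R_\ell$, the variables $G^\ell$ and $x_\ell$ are independent with the same marginals as under $\mathsf P_\ell$, and $y_\ell\sim\nu_\ell[P_\ell(\cdot|x)|G^\ell]$ when $x_\ell=x$.
- $\mathsf R'_\ell$ is like $\mathsf R_\ell$, except that $y_\ell\sim\bar P_\ell(\cdot|x_\ell)$.

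Under $\mathbb Q$, given $(W,\omega,\mathcal D_\ell)$, the pair $x_\ell$ has law $\mathbb P(x_\ell\in\cdot\,|W,\mathcal D_\ell)$ and $y_\ell\sim P_\ell(\cdot|x_\ell)$. The chain rule with $(W,\omega)$ revealed first, followed by data processing, gives $\sum_\ell\mathbb E D_{\rm KL}(\mathsf P_\ell\|\mathsf R_\ell)\le\beta$.

By convexity of the divergence,
$$\sum_\ell\mathbb E D_{\rm KL}(\mathsf P_\ell\|\mathsf R'_\ell)\le\beta+\sum_\ell\mathbb I(G^\ell;x_\ell,y_\ell\,|\,W,\mathcal D_\ell)\le\beta+3\Lambda\,\mathbb E|G_t|.$$
For the last inequality, follow the conditional entropy of the list's values given $W$ and the history. Each appended function raises it by at most $3\Lambda$. Each episode lowers it by at least the corresponding mutual information.

Let $m_t^\ell$ be the function $m_t$ of the entry $(\ell,x_\ell)$. The laws $\mathsf R_\ell$ and $\mathsf R'_\ell$ differ only in the conditional law of $y_\ell$. Jensen's inequality and the triangle inequality for $D_{\rm H}$ therefore give
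$$\mathbb E\sum_\ell\nu_\ell\|m_t^\ell\|^2\le4\sum_\ell\mathbb E D_{\rm H}^2(\mathsf R_\ell,\mathsf R'_\ell)\le16\beta+24\Lambda\,\mathbb E|G_t|.$$
Divide by $b_t\varepsilon$, use (5) and $b_t\ge\varepsilon$, and sum over $t$. The expected number of visited entries that are not quiet is at most $C\Lambda^3\beta/\varepsilon^2$. By step three, the same bound holds for visited heavy entries.

**Step five: a union bound over markings.** The encoder uses $W$ only to decide the marks. For any fixed marking $z$, we can therefore replay it without $W$. This produces sets $F_\ell^z\subseteq\mathcal X$ of heavy entries that are determined by $\mathcal D_\ell$. Put
$$X_z=\sum_\ell\Big(\tfrac12q_\ell(F^z_\ell)-\mathbf 1\{x_\ell\in F_\ell^z\}\Big).$$
Under $\mathbb P^\rho$, the pair $x_\ell$ has law $q_\ell$ given $\mathcal D_\ell$. Since $1-e^{-1}\ge\frac12$, we get $\mathbb E^\rho e^{X_z}\le1$. Moreover,
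$$\sum_zn^{-3|z|}\le\big(1+3(T+1)n^{-3}\big)^{SAL}\le e^{1/n}.$$
Let $Y=\log\sum_zn^{-3|z|}e^{X_z}$, which is a function of the history. Donsker–Varadhan gives $\mathbb EY\le\kappa+1/n$. Also $X_Z\le Y+3\Lambda|Z|$. With steps two and four, this yields
$$\mathbb E\sum_\ell q_\ell(F_\ell^Z)\le C\big(\Lambda^3\beta/\varepsilon^2+\kappa+1/n\big).$$
Marked entries have total mass at most $|Z|$. Light entries do not contribute to (2), by step one. This proves (2).

**Summing over scales.** Choose $a=C\Lambda^2$ with $a\ge6T^2$ for every admissible $\varepsilon$. Since $\delta\le1$,
$$\delta^2\le\frac{4a^2}{n^2}+\sum_\varepsilon4a^2\varepsilon^2\,\mathbf 1\{\delta>a\varepsilon\}.$$
There are $O(\Lambda)$ scales, $\sum_\varepsilon\varepsilon^2\le2$, and $\sum_{\ell,x}q_\ell(x)=L\le n$. Applying (2) at each scale proves the lemma. ∎

## C Proof of Theorem 4.4

We construct many independent bandit problems whose solutions can be stored in a single policy.

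**The environment.** Let $m=\lceil\log_2H\rceil$, $k=\lfloor\log_2(S-3)\rfloor$, $S'=2^k$, $D=m+k+2$ and $J=\lfloor(H-2)/(2D)\rfloor$. The assumptions give $S'\ge\max\{S/4,32D\}$ and $J\ge H/(4D)$. Put
$$N=JS'A,\qquad K=\min\Big\{L,\Big\lfloor\frac B{\log(SAH)}\Big\rfloor,\Big\lfloor\frac{JS'}{16D}\Big\rfloor\Big\}.$$
There are $K$ *phases* of $L_0=\lfloor L/K\rfloor$ episodes each. Any remaining episodes have no reward.

The states are `wait`, `win`, `lose` and $S'$ working states. Actions are numbered from $0$, and episodes start in `wait`. In each phase and layer, the working states receive the labels $0,\dots,S'-1$ through an independent uniform permutation, which is known to the agent.

The first $JD$ layers form $J$ blocks. Block $j$ works as follows.

- Its first layer moves `wait` to label $0$.
- In each of the next $m$ *gate* layers, action $1$ keeps label $0$. Any other action leads to `wait`, where the agent stays for the rest of the block.
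- In each of the next $k$ layers, action $a$ moves label $v$ to label $2v+(a\bmod2)$.
- In its last layer, action $a$ at label $v$ *pulls arm* $(j,v,a)$.

Transitions at unreachable states are fixed arbitrarily. In each phase, each of the $N$ arms is independently *good* with probability $1/N$. Let $\eta=\frac1{32}\min\{1,\sqrt{N/L_0}\}$. An arm leads to `win` with probability $\frac12+\eta$ if it is good and $\frac12$ if not, and otherwise to `lose`.

After the last block, `wait` moves to `win` or `lose` by a fair coin. These two states are absorbing. The only reward is $1$ at `win` in each of the last $\lfloor H/2\rfloor$ layers. The value of any policy is therefore
$$\lfloor H/2\rfloor\big(\tfrac12+\eta\,\mathbb P(\text{it pulls a good arm})\big).$$

**The agent.** Fix the permutations and a phase. Let $T_i$ count the pulls of arm $i$ in that phase. Let $\mathbb E_i^0$ and $\mathbb E_i^1$ condition on this arm being bad and good. The divergence from the first law to the second is at most $4\eta^2\mathbb E_i^0T_i$, so Pinsker's inequality gives
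$$\mathbb E_i^1T_i\le\mathbb E_i^0T_i+L_0\sqrt{2\eta^2\mathbb E_i^0T_i}.$$
Each arm is bad with probability at least $\frac12$, so $\sum_i\mathbb E_i^0T_i\le2L_0$. The expected fraction of episodes in which a good arm is pulled is thus
$$\frac1{NL_0}\sum_i\mathbb E_i^1T_i\le\frac2N+2\eta\sqrt{L_0/N}\le\frac18.$$

**The comparator.** Call a phase *simple* if it has exactly one good arm. This has probability at least $1/e$. A simple phase *claims* the $D-1$ pairs of a layer and a working state on the route to its good arm, within that arm's block. It requests the actions that follow this route. Let $\pi^*$ play the earliest request at each claimed pair, and action $0$ elsewhere.

Condition on a given phase being simple, with its good arm in block $j$. Let $k_{j'}$ count the other simple phases whose good arm is in block $j'$. It is binomial with mean at most $K/J$. Given all good arms and the permutations of the other phases, the states on the given phase's routes are uniform and independent across layers. The policy $\pi^*$ pulls the good arm unless one of two events occurs.

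1. Another phase claims one of this phase's pairs. This has probability at most $DK/(JS')\le1/16$.
2. In some earlier block, all $m$ gate states of this phase are claimed. A binomial variable satisfies $\mathbb EX^m\le(\mathbb EX+m)^m$. So this event has probability at most $\sum_{j'}\mathbb E(k_{j'}/S')^m\le J8^{-m}\le1/16$.

Hence $\pi^*$ pulls a good arm with probability at least $7/(8e)>1/4$ in each phase. Fix permutations for which this probability, averaged over phases, is at least $1/4$.

The only remaining randomness is which arms are good. These bits form independent seeds for the last layers of the blocks, so the prior is a product. Also $\mathbb H(\pi^*)\le K\log(N+1)\le B$. Every algorithm satisfies
$$\mathfrak{BR}_L\ge\lfloor H/2\rfloor\,\eta KL_0/8\ge cH\min\{L,\sqrt{NKL}\}.$$
Finally, $N\ge cSAH/\log(SAH)$ and $K\ge\min\{L,cB/\log^2(SAH)\}$. ∎

## D Proof of Theorem 4.6

Fix a layer $h$ and a value $z$ of $\chi$. In episode $\ell$, let $\pi$ be the comparator that $z$ prescribes, and let $V^\pi_{\ell,h+1}$ be its true value function in layer $h+1$. Define
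$$v(r,s')=\frac{r+V^\pi_{\ell,h+1}(s')}H,\qquad g(x)=\big\langle P_{\ell,h}(\cdot|x)-\bar P_{\ell,h}(\cdot|x),v\big\rangle.$$
Then $g$ is linear in $\phi(x)$ and $|g|\le1$. Under TS we have $\mathbb E_\ell V_\ell^{\pi^\ell}=\mathbb E_\ell\bar V_\ell^{\pi^*_\ell}$. Telescoping over layers gives
$$\mathfrak{BR}_L=H\sum_h\mathbb E\sum_{\ell,x}\bar d^\pi_{\ell,h}(x)g(x),\quad\text{evaluated at }z=\chi.$$

Write $q=q_{\ell,h}$ and $\Sigma=\sum_xq(x)\phi(x)\phi(x)^\top$. Put $w(x)=\phi(x)^\top\Sigma^{+}\sum_{x'}\bar d^\pi_{\ell,h}(x')\phi(x')$. At $z=\chi$ we have $\bar d^\pi_{\ell,h}\ll q$ almost surely, so $\sum_x\bar d^\pi_{\ell,h}g=\sum_xqwg$. Jensen's inequality gives $\mathbb E_\ell\sum_xqw^2\le\mathrm{tr}(\Sigma^+\Sigma)\le d$. For $\eta>0$, let $\hat w=w\mathbf 1\{|w|\le1/\eta\}$. Then $\sum_xq(w-\hat w)g\le\eta\sum_xqw^2$.

For fixed $z$, put $Y_\ell=\eta\hat w(x_{\ell,h})v(y_{\ell,h})\in[-1,1]$. The law of $(x_{\ell,h},y_{\ell,h})$ is $q\otimes\bar P_{\ell,h}$ given $(\mathcal D_\ell,\theta_{>h})$, and $q\otimes P_{\ell,h}$ given $(\mathcal D_\ell,\theta_{\ge h})$. Let $\bar m_\ell$ and $m_\ell$ be the corresponding conditional means of $Y_\ell$. Then $m_\ell-\bar m_\ell=\eta\sum_xq\hat wg$. Both conditional second moments are at most $s_\ell=\eta^2\sum_xqw^2$.

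Using $e^u\le1+u+u^2$ for $|u|\le1$ in each of the two filtrations,
$$\mathbb E\,e^{\sum_\ell(Y_\ell-\bar m_\ell-s_\ell)}\le1,\qquad\mathbb E\,e^{\sum_\ell(m_\ell-Y_\ell-s_\ell)}\le1.$$
If $\mathbb Ee^{X_z}\le1$ for every $z$, then $\mathbb EX_\chi\le\mathbb H(\chi)$. This follows from Jensen's inequality applied to $\log\sum_z\mathbb P(\chi=z)e^{X_z}$. Apply this fact to both exponents and add. At $z=\chi$,
$$\mathbb E\sum_{\ell,x}\bar d^\pi_{\ell,h}(x)g(x)\le3\eta dL+2\mathbb H(\chi)/\eta.$$
Optimizing over $\eta$ and summing over $h$ gives $\mathfrak{BR}_L\le2\sqrt6\,H^2\sqrt{dL\,\mathbb H(\chi)}$. ∎
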